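# Steering the Adversary: The Optimal Rate of Decentralized Learning in Adversary Dominated Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentive-based decentralized learning, a data collector outsources gradient computations to workers, most of whom may be adversarial, and pays them only when their reports agree. Against a rational, myopic adversary, Akbari Nodehi, Moradi, Mohajer and Maddah-Ali proved that their algorithm VISTA reaches squared gradient norm $O(\ln T/\sqrt T)$ in $T$ rounds. Their result needs a gradient-norm oracle, the adversary's equilibrium curve, and unbiased accepted estimates.

We show that the optimal rate against this adversary is $\Theta(1/T)$, and that none of the three requirements is needed. Our algorithm keeps the acceptance test and the form of the update, but announces a new estimator in each round. Every best response to this estimator is accepted, and its error points in a direction chosen by the data collector. We also treat adversaries that are biased or plan over many rounds. For these, an acceptance test with memory guarantees rate $O(1/\sqrt T+\ln n/T)$ with $n$ workers, provided a constant fraction of the rounds is accepted.

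## 1 Introduction

Consider a data collector (DC), such as a smart contract, that must minimize a smooth loss $L$ but cannot afford to evaluate its gradient. It sends the current model to several workers and asks each of them for the gradient. Honest workers answer with bounded noise. The remaining workers, possibly a majority, belong to an adversary.

The game of coding [2, 3] handles this situation through incentives. The workers are paid only if their reports are close to one another. The adversary then trades the mean squared error of the DC's estimate against the probability of being paid.

Akbari Nodehi et al. [1] brought this framework to iterative optimization. They identified a dilemma: a loose acceptance threshold gives frequent but noisy updates, while a tight one gives accurate but rare updates. Their algorithm VISTA adapts the threshold to the size of the gradient. Theorem 1 of [1] gives, in its explicit form,

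$$
\min_{0\le t\le T}\mathbb E\|\nabla L(\mathbf W_{t-1})\|^2\le\frac{2D+\ell\sigma_{\min}^2b_0^2(1+\ln(T+1))}{2p_{\min}b_0(\sqrt{T+2}-1)}. \tag{1}
$$

Here $D$ is the initial suboptimality, $\ell$ is the smoothness constant, and $b_0$ is the initial learning rate. The quantities $p_{\min}$ and $\sigma^2_{\min}$ are the acceptance probability and the error at the tightest threshold. To our knowledge, (1) is the best bound available in this model.

The threshold controls only the size of the adversary's error. Our starting point is that the DC can also control its direction.

> **Steering principle.** The adversary values the size of the error, whereas the damage to optimization depends on its direction. The DC can therefore concede a large error and arrange for it to point along a descent direction.

Our contributions are the following.

**1. The optimal rate against the myopic adversary.** We give an algorithm, STEER, under which every round is accepted and, almost surely,

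$$\sum_{t\ge0}\|\nabla L(\mathbf W_{t-1})\|^2=O(\ell D).$$

This replaces (1) by $O(\ell D/T)$, with a universal constant (Theorem 1). The DC needs no oracle and no knowledge of the utility or the horizon, and we make no unbiasedness assumption. If the honest noise is isotropic, an arbitrarily small tilt of a single report suffices for steering (Theorem 2). No scheme has a better dimension-free rate (Theorem 4).

**2. Convergence against non-myopic adversaries.** Remark 1 of [1] leaves open the case of adversaries that inject a persistent bias. We give a second scheme whose guarantee holds for every adversarial strategy (Theorem 3). The number of workers enters only through an additive term $\ln n/T$, which is necessary (Theorem 4).

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbb 1\{\cdot\}$ is an indicator. For a unit vector $\mathbf u$, we write $P_{\mathbf u}=I-\mathbf u\mathbf u^\top$.

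## 2 Problem Formulation

The loss $L:\mathbb R^d\to\mathbb R$ has an $\ell$-Lipschitz gradient and satisfies $L\ge L^*$. The initial model is $\mathbf W_{-1}$, and $D\triangleq L(\mathbf W_{-1})-L^*$. The $n$ nodes split into an honest set $\mathcal K$ and an adversarial set $\mathcal Q$. Both sets are nonempty and unknown to the DC.

In round $t\ge0$, the DC broadcasts $\mathbf W_{t-1}$, and node $i$ returns

$$\mathbf Y_{i,t}=\nabla L(\mathbf W_{t-1})+\mathbf N_{i,t}.$$

The honest noise vectors are drawn afresh from a joint law that may depend on $\mathbf W_{t-1}$. Each has mean zero and norm at most $\Delta$. This includes the symmetric bounded noise of [1]. The DC knows $\Delta>0$ but need not know the law.

For a threshold $\eta\ge2$, the acceptance event is

$$\mathcal A_t=\{\|\mathbf Y_{i,t}-\mathbf Y_{j,t}\|\le\eta\Delta\text{ for all }i,j\}. \tag{2}$$

We write $\mathbb I^{\rm acc}_t$ for its indicator. On acceptance, the DC applies an estimator to the reports $\underline{\mathbf Y}_t$ to obtain $\widehat{\mathbf G}_t$. It then sets $\mathbf W_t=\mathbf W_{t-1}-B_t\widehat{\mathbf G}_t$, where the scalar $B_t\ge0$ is determined by earlier rounds. On rejection, the model does not move.

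The adversary is that of [1]. It knows the exact gradient, the estimator and the law of the honest noise, but not the realization of that noise. It draws $(\mathbf N_{j,t})_{j\in\mathcal Q}$ from a probability law $g$ of its choice. Conditionally on the past, define

$$\mathsf{PA}(g)=\Pr(\mathcal A_t),\qquad \mathsf{MSE}(g)=\mathbb E\big[\|\widehat{\mathbf G}_t-\nabla L(\mathbf W_{t-1})\|^2\mid\mathcal A_t\big].$$

A *best response* maximizes $Q_{\rm AD}(\mathsf{MSE}(g),\mathsf{PA}(g))$ among laws with $\mathsf{PA}(g)>0$, where $Q_{\rm AD}$ is strictly increasing in each argument. A *myopic adversary* plays a best response in every round. It may break ties in any way.

**Remark 1.** The DC of [1] fixes the estimator and announces a new threshold in each round. Our DC fixes the threshold and announces a new estimator, which may toss a coin after the reports arrive. The adversary optimizes against the same estimate that is used in the update.

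## 3 Main Results

We first describe the property we want from an estimator. Suppose that, for every unit vector $\mathbf u$, the DC has an estimator $\mathsf{est}_{\mathbf u}$. Suppose also that announcing $\mathbf u=\mathbf U_t$ forces every accepted estimate to satisfy

$$\widehat{\mathbf G}_t=\nabla L(\mathbf W_{t-1})+R_t\mathbf U_t,\qquad r/3\le R_t\le r, \tag{3}$$

where $r$ is known and $R_t$ need not be.

Property (3) helps in two ways. **(i)** It reveals the gradient exactly in all directions orthogonal to $\mathbf U_t$. If consecutive directions are well separated, the DC can track the whole gradient in a vector $\mathbf M_t$. **(ii)** If $\mathbf U_t$ makes an acute angle with the gradient, the error itself contributes to descent, provided the learning rate compensates for its length.

For $d\ge2$, both goals are met by a unit vector $\mathbf U_{t+1}$ with

$$\langle\mathbf U_{t+1},\mathbf M_t\rangle=\frac{\|\mathbf M_t\|}{\sqrt2},\qquad|\langle\mathbf U_{t+1},\mathbf U_t\rangle|\le\frac1{\sqrt2}. \tag{4}$$

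To find one, take orthonormal $\mathbf e,\mathbf e'$ with $\mathbf M_t=\|\mathbf M_t\|\mathbf e$. Both vectors $(\mathbf e\pm\mathbf e')/\sqrt2$ satisfy the first condition. They are orthonormal, so at least one satisfies the second.

**Algorithm 1 (STEER).** The inputs are $b_0$, $\eta$, $r$ and the family $\mathsf{est}_{\mathbf u}$. Set $\mathbf M_{-1}=\mathbf 0$, and let $\mathbf U_0$ be any unit vector. For $t=0,1,\dots$:

1. Broadcast $(\mathbf W_{t-1},\mathbf U_t)$ and receive $\underline{\mathbf Y}_t$.
2. If $\mathcal A_t$ fails, carry $\mathbf W$, $\mathbf M$ and $\mathbf U$ over to the next round.
3. Otherwise, set $\widehat{\mathbf G}_t=\mathsf{est}_{\mathbf U_t}(\underline{\mathbf Y}_t)$ and
$$B_t=\frac{b_0\|\mathbf M_{t-1}\|}{\|\mathbf M_{t-1}\|+r},\qquad\mathbf W_t=\mathbf W_{t-1}-B_t\widehat{\mathbf G}_t,$$
$$\mathbf M_t=P_{\mathbf U_t}\widehat{\mathbf G}_t+\langle\mathbf M_{t-1},\mathbf U_t\rangle\mathbf U_t.$$
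Then choose $\mathbf U_{t+1}$ according to (4).

It remains to enforce (3). The *leading report* $\mathbf Y_*$ is the one that maximizes $\langle\mathbf Y_i,\mathbf u\rangle$, with ties going to the smallest index. Let $\mathcal C$ be the event that

$$\langle\mathbf Y_*-\mathbf Y_i,\mathbf u\rangle\le4\Delta\quad\text{and}\quad\|P_{\mathbf u}(\mathbf Y_*-\mathbf Y_i)\|\le\Delta\qquad\text{for all }i.$$

With $\alpha=10n\Delta$, define

$$
q=\frac12\mathbb 1\{\mathcal C^c\}+\frac1{\alpha^2}\sum_{i=1}^n\|P_{\mathbf u}(\mathbf Y_*-\mathbf Y_i)\|^2,\qquad
\mathsf{est}_{\mathbf u}(\underline{\mathbf Y})=\begin{cases}\mathbf Y_*+\alpha\mathbf u&\text{with probability }q,\\ \mathbf Y_*+2\alpha\mathbf u&\text{otherwise.}\end{cases} \tag{5}
$$

If the reports pass (2) with $\eta=7$, then $q\le\frac12+\frac{49}{100n}\le1$, so (5) is well defined. Sideways noise raises $q$ on average, and so costs the adversary more error than it creates.

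**Theorem 1.** *Let $d\ge2$. Run STEER with the estimator (5), $\eta=7$, $r=3\alpha$ and $0<b_0\le1/(50\ell)$. For every strictly increasing $Q_{\rm AD}$, a best response exists in each round. Against every myopic adversary, almost surely all rounds are accepted and*

$$\sum_{t=0}^\infty\|\nabla L(\mathbf W_{t-1})\|^2\le\frac{75D}{b_0}.$$

*In particular, $\nabla L(\mathbf W_t)\to0$ almost surely. With $b_0=1/(50\ell)$, we have for every $T\ge0$*

$$\min_{0\le t\le T}\mathbb E\|\nabla L(\mathbf W_{t-1})\|^2\le\frac{3750\,\ell D}{T+1}.$$

The case $d=1$ is covered by appending a coordinate on which $L$ does not depend. We have not optimized the constants.

The proof is in Appendix A. Its first step shows that one strategy maximizes $\mathsf{MSE}$ and $\mathsf{PA}$ simultaneously, and that every such strategy satisfies (3). This is why the utility is irrelevant. Its second step shows that the tracking error $\mathbf M_{t-1}-\nabla L(\mathbf W_{t-1})$ is driven only by the movement of the model, so no variance term appears.

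The estimator (5) concedes a large error in order to handle an unknown noise law. For isotropic noise this concession is unnecessary. The next theorem covers independent noise that is uniform on a ball, as used in [3] and in the vector experiments of [1].

**Theorem 2.** *Let $d\ge2$. Suppose the joint law of the honest noise is unchanged when any one orthogonal map is applied to all of its vectors. Fix any $\eta\ge2$ and $\epsilon>0$. Run STEER with*

$$\mathsf{est}_{\mathbf u}(\underline{\mathbf Y})=\mathbf Y_*+\epsilon\mathbf u,\qquad r=(\eta+1)\Delta+\epsilon,\qquad 0<b_0\le1/(50\ell).$$

*Against every myopic adversary, almost surely $\sum_t\mathbb I_t^{\rm acc}\|\nabla L(\mathbf W_{t-1})\|^2\le75D/b_0$. If its best responses have $\mathsf{PA}\ge p>0$, then*

$$\min_{0\le t\le T}\mathbb E\|\nabla L(\mathbf W_{t-1})\|^2\le\frac{75D}{p\,b_0(T+1)}.$$

**Remark 2.** These rates do not contradict the lower bounds for stochastic gradient methods [8], because the adversary of [1] knows the exact gradient and its best response discloses that knowledge. Theorems 1 and 2 rely on this model in full. They make no claim when the adversary is absent, imprecise, or motivated by the final loss.

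We now drop these behavioral assumptions. The adversary may use any strategy, and may even see the current honest reports.

The test (2) is then insufficient. For $d=1$, two nodes that report $\ell w+\Delta$ and $\ell w-\Delta$ always pass it. Either could be a noiseless honest node, and the average of the two candidate squared gradients is at least $\Delta^2$ at every $w$. We therefore use a test with memory, which relies on nodes keeping their identities.

**Algorithm 2.** Fix $\delta\in(0,1)$, split $T=mJ$ rounds into $J$ epochs of length $m$, and set $\nu=144\Delta^2/m$. Start with weights $\pi_i=1/n$. In each epoch:

1. Broadcast the same model $\mathbf W$ for $m$ rounds, and let $\overline{\mathbf Y}_i$ be the average report of node $i$.
2. Compute
$$\widehat{\mathbf G}=\sum_i\pi_i\overline{\mathbf Y}_i,\qquad C_i=\frac{\|\overline{\mathbf Y}_i-\widehat{\mathbf G}\|^2}{\nu},\qquad Z=\sum_i\pi_ie^{C_i}.$$
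3. If $Z\le3/\delta$, accept and pay for all $m$ rounds, and set
$$\mathbf W\leftarrow\mathbf W-\widehat{\mathbf G}/\ell,\qquad\pi_i\leftarrow\frac1{2n}+\frac{\pi_ie^{C_i}}{2Z}.$$
Otherwise, reject the $m$ rounds and change nothing.

Unlike a reputation score, this rule gives *more* weight to nodes that disagree with the estimate. A majority therefore cannot keep overruling a single honest node while being paid.

An arbitrary adversary can always force rejection, so we measure

$$\mathsf R_T\triangleq\frac1T\,\mathbb E\sum_{t=0}^{T-1}\mathbb I^{\rm acc}_t\|\nabla L(\mathbf W_{t-1})\|^2,$$

where $\mathbb I^{\rm acc}_t$ now refers to the new test. Let $\overline{\mathsf{PA}}$ be the expected fraction of accepted epochs. Then $\mathsf R_T/\overline{\mathsf{PA}}$ is the mean squared gradient norm in a uniformly random epoch, conditioned on its acceptance. Let $\overline{\mathsf{MSE}}$ be the corresponding conditional mean of $\|\widehat{\mathbf G}-\nabla L(\mathbf W)\|^2$.

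**Theorem 3.** *Algorithm 2 has the following properties.*

*(i) Against every adversary,*

$$\mathsf R_T\le\frac{2\ell Dm}{T}+\frac{290\Delta^2\ln(6/\delta)}{m}+\frac{288\Delta^2\ln n}{T}.$$

*For $m$ of order $\sqrt T$, this is $O(1/\sqrt T+\ln n/T)$.*

*(ii) Suppose every node's noise has mean zero given the past and norm at most $3\Delta$. Then each epoch is accepted with conditional probability at least $1-\delta$, and*

$$\min_{0\le t<T}\mathbb E\|\nabla L(\mathbf W_{t-1})\|^2\le\mathsf R_T/(1-\delta).$$

*(iii) Suppose $|\mathcal Q|\ge|\mathcal K|$, and the adversary plans the whole run to maximize $\ln\overline{\mathsf{MSE}}+\lambda\ln\overline{\mathsf{PA}}$ for some $\lambda>0$. Then $\overline{\mathsf{PA}}\ge p_0>0$, where $p_0$ depends only on $\lambda$, $\delta$ and $n$.*

The utility in (iii) is a multi-round version of the one used in the experiments of [1]. Our last result gives the lower bounds.

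**Theorem 4.** *There is a universal $c>0$ such that the following hold for all $\ell,D,\Delta>0$ and $n\ge2$. Instances have an $\ell$-smooth loss with initial suboptimality at most $D$.*

*(i) For every $T$ and every DC strategy to which best responses exist, some instance with a myopic adversary, in a dimension depending on $T$, has*

$$\min_{0\le t\le T}\mathbb E\|\nabla L(\mathbf W_{t-1})\|^2\ge c\,\ell D/(T+1).$$

*(ii) Let $T\ge\max\{1,\Delta^2/(\ell D)\}\ln n$. Suppose a scheme accepts at least $T/2$ rounds in expectation whenever all nodes behave honestly. Then some instance with one honest node and an unrestricted adversary has $\mathsf R_T\ge c\Delta^2\ln n/T$.*

Thus Theorem 1 is optimal up to a universal constant, and so is the last term in Theorem 3(i). The remaining $1/\sqrt T$ term in Theorem 3 is the rate of SGD with one trusted worker [6]. We do not prove a lower bound for that term.

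## 4 Related Works

The closest work is [1], from which we take the model and the performance criterion. It builds on the single-round game of coding [2] and its two-node vector version [3]. Later work studies threshold learning against an unknown utility [4] and computation-dependent adversarial noise [5]. Our analysis does not use the equilibrium characterizations of these papers, and it applies to vector reports from any number of nodes.

Several ingredients of STEER have precedents. A Stackelberg leader can break the follower's ties by a small perturbation [9], and can learn from observed best responses [10]. The quadratic term in (5) is a proper scoring rule evaluated against other workers, as in peer prediction [11]. Monetary incentives for honest gradient reports appear in [12, 13], whereas our incentive acts through the estimation error itself. The update of $\mathbf M_t$ is the sketch-and-project step of SEGA [14]. What we add is an estimator that forces (3), and an optimizer that turns the resulting error into descent.

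Tests on accumulated worker reports were used under an honest majority in [15, 16]. A dishonest majority can be tolerated when the server evaluates a trial loss of its own [17], which our DC cannot do. The weights in Algorithm 2 follow the fixed-share update [18], with disagreement treated as a gain. Theorem 4(i) is a direct reduction to [7].

## 5 Conclusion

Against the rational myopic adversary of [1], decentralized learning can be as fast as noiseless gradient descent, up to a universal constant, and no round needs to be rejected. This also shows that mean squared error is a weak description of an adversary whose real aim is to harm training. Against such an adversary, an acceptance test with memory retains the SGD rate whenever a constant fraction of the rounds is paid. Determining the optimal rate against adversaries that respond only approximately remains open.

## References

1. H. Akbari Nodehi, P. Moradi, S. Mohajer, M. A. Maddah-Ali. VISTA: Decentralized machine learning in adversary dominated environments. arXiv:2605.07841, 2026.
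2. H. Akbari Nodehi, V. R. Cadambe, M. A. Maddah-Ali. Game of coding: Beyond honest-majority assumptions. arXiv:2401.16643, 2024.
3. H. Akbari Nodehi, P. Moradi, S. Mohajer, M. A. Maddah-Ali. Game of coding for vector-valued computations. arXiv:2602.04810, 2026.
4. H. Akbari Nodehi, P. Moradi, M. A. Maddah-Ali. Learning from acceptance: Cumulative regret in the game of coding. arXiv:2605.09754, 2026.
5. H. Akbari Nodehi, M. A. Maddah-Ali. Game of coding under computation-dependent adversarial noise. arXiv:2607.23318, 2026.
6. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
7. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
8. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
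9. B. von Stengel, S. Zamir. Leadership games with convex strategy sets. *Games Econ. Behav.*, 2010.
10. J. Letchford, V. Conitzer, K. Munagala. Learning and approximating the optimal strategy to commit to. SAGT, 2009.
11. N. Miller, P. Resnick, R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 2005.
12. F. E. Dorner, N. Konstantinov, G. Pashaliev, M. Vechev. Incentivizing honesty among competitors in collaborative learning and optimization. NeurIPS, 2023.
13. Z. Chen, Y. Wang. Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees. arXiv:2603.27962, 2026.
14. F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: Variance reduction via gradient sketching. NeurIPS, 2018.
15. D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
16. Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.
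17. G. Molodtsov et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614, 2025.
18. M. Herbster, M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
19. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

## Appendix A: Proof of Theorem 1

We first solve the game in one round, and then analyze the trajectory.

**Lemma 1.** *For the estimator (5) with $\eta=7$, a best response exists. Every best response has $\mathsf{PA}=1$ and almost surely satisfies (3) with $r=3\alpha$.*

*Proof.* Condition on the past, rescale so that $\Delta=1$, and write $P=P_{\mathbf u}$. Then $\alpha=10n\ge20$. Acceptance, the leading index, $\mathcal C$ and $q$ depend only on the noise vectors.

Let $\mathbf x$ be the noise of the leading report. On acceptance, comparison with an honest report gives $\|\mathbf x\|\le8$ and $\langle\mathbf x,\mathbf u\rangle\ge-1$. Averaged over the DC's coin, the squared error is

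$$\Phi=\|\mathbf x+2\alpha\mathbf u\|^2-q\,\big(3\alpha^2+2\alpha\langle\mathbf x,\mathbf u\rangle\big), \tag{6}$$

and the factor multiplying $q$ is positive. For a deterministic tuple $\mathbf z=(\mathbf z_j)_{j\in\mathcal Q}$ of adversarial noise that is accepted with positive probability, let $\mathsf{MSE}(\mathbf z)$ be the mean of $\Phi$ given acceptance.

**Tuples on the axis.** Define

$$X=\min_{i\in\mathcal K}\langle\mathbf N_i,\mathbf u\rangle,\qquad v=\sum_{i\in\mathcal K}\mathbb E\|P\mathbf N_i\|^2\le n.$$

Suppose every $\mathbf z_j$ equals $\rho\mathbf u$, where $\rho\in[2,5]$. All distances are then at most $6$, so acceptance is certain. Moreover, $\mathbf x=\rho\mathbf u$, and $\mathcal C$ fails exactly when $X<\rho-4$. By (6), the mean squared error is

$$\mu(\rho)=(\rho+2\alpha)^2-(3\alpha^2+2\alpha\rho)\Big(\frac12\Pr(X<\rho-4)+\frac v{\alpha^2}\Big).$$

The map $\rho\mapsto\Pr(X<\rho-4)$ is lower semicontinuous. Hence $\mu$ is upper semicontinuous and attains its maximum $\mu^*$ on $[2,5]$. Since $X\ge-1$,

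$$\mu^*\ge\mu(3)\ge(3+2\alpha)^2-3.3\,n>4\alpha^2+11.5\,\alpha. \tag{7}$$

Now take any $\mathbf z$ that is accepted with positive probability, and let $\rho=\max_j\langle\mathbf z_j,\mathbf u\rangle$.

**Case 1 ($\rho<2$).** Here $\langle\mathbf x,\mathbf u\rangle\le2$. On acceptance, (6) and (7) give

$$\Phi\le64+8\alpha+4\alpha^2\le4\alpha^2+11.2\,\alpha<\mu^*.$$

**Case 2 ($\Pr(\mathcal C)=0$).** Here $q\ge1/2$ almost surely. On acceptance,

$$\Phi\le\|\mathbf x\|^2+3\alpha\langle\mathbf x,\mathbf u\rangle+2.5\,\alpha^2\le64+24\alpha+2.5\,\alpha^2\le4\alpha^2<\mu^*.$$

**Case 3 ($\rho\ge2$ and $\Pr(\mathcal C)>0$).** The leading report always comes from the same adversarial node. Thus $\mathbf x=\rho\mathbf u+\mathbf y$ for a fixed $\mathbf y\perp\mathbf u$.

Consider one realization of the honest noise for which $\mathcal C$ holds. It shows that $\rho\le5$, and in it all pairwise distances are at most $\sqrt{4^2+2^2}<5$. In any other realization, the distance between an honest and an adversarial report is larger by at most $2$. Distances between adversarial reports are unchanged, and honest reports are always within $2$ of each other. Hence acceptance is certain, and conditioning on it has no effect.

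The event $\mathcal C$ fails whenever $X<\rho-4$. Also, since the honest noise has mean zero,

$$\mathbb E\sum_{i=1}^n\|P(\mathbf x-\mathbf N_i)\|^2\ge\sum_{i\in\mathcal K}\mathbb E\|\mathbf y-P\mathbf N_i\|^2\ge\|\mathbf y\|^2+v.$$

Substituting both facts into (6) yields

$$\mathsf{MSE}(\mathbf z)\le\mu(\rho)+\|\mathbf y\|^2-3\|\mathbf y\|^2\le\mu^*-2\|\mathbf y\|^2.$$

**Mixed strategies.** For any law $g$, the value $\mathsf{MSE}(g)$ is the average of $\mathsf{MSE}(\mathbf z)$ under the law of $\mathbf z$ given acceptance. It is therefore at most $\mu^*$. A tuple on the axis attains $(\mathsf{MSE},\mathsf{PA})=(\mu^*,1)$. By strict monotonicity of $Q_{\rm AD}$, the best responses are exactly the laws that attain this pair.

Under such a law, almost every tuple falls in Case 3 and has $\mathbf y=\mathbf 0$. The error is then $(\rho+\alpha)\mathbf u$ or $(\rho+2\alpha)\mathbf u$ with $\rho\in[2,5]$. Both coefficients lie in $[\alpha,3\alpha]$. ∎

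**Lemma 2.** *Let $0<b_0\le1/(50\ell)$. On every run of STEER in which all accepted rounds satisfy (3),*

$$\sum_t\mathbb I_t^{\rm acc}\|\nabla L(\mathbf W_{t-1})\|^2\le75D/b_0.$$

*Proof.* Rejected rounds change nothing, so consider the first $K$ accepted rounds. If the $k$-th of them is round $t$, write

$$\mathbf g_k=\nabla L(\mathbf W_{t-1}),\quad\mathbf h_k=\mathbf M_{t-1},\quad\mathbf u_k=\mathbf U_t,\quad\mathbf s_k=B_t\widehat{\mathbf G}_t,\quad\mathbf f_k=\mathbf h_k-\mathbf g_k.$$

Let $G$, $S$ and $F$ be the sums of $\|\mathbf g_k\|^2$, $\|\mathbf s_k\|^2$ and $\|\mathbf f_k\|^2$, respectively, over $k\le K$.

**Tracking error.** By (3), the update of $\mathbf M$ reads $\mathbf h_{k+1}=\mathbf g_k+\langle\mathbf f_k,\mathbf u_k\rangle\mathbf u_k$. Therefore

$$\mathbf f_1=-\mathbf g_1,\qquad\mathbf f_{k+1}=\langle\mathbf f_k,\mathbf u_k\rangle\mathbf u_k+\mathbf g_k-\mathbf g_{k+1}.$$

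Set $\phi_0=0$ and $\phi_k=|\langle\mathbf f_k,\mathbf u_k\rangle|$. Set also $a_1=\|\mathbf g_1\|$ and $a_{k+1}=\ell\|\mathbf s_k\|$. Smoothness and the second condition in (4) give, for $1\le k\le K$,

$$\phi_k\le\phi_{k-1}/\sqrt2+a_k,\qquad\|\mathbf f_k\|\le\phi_{k-1}+a_k.$$

By the triangle inequality in $\mathbb R^K$, the first relation gives $\|(\phi_k)\|\le(2+\sqrt2)\|(a_k)\|$. The second then gives $\sqrt F\le(3+\sqrt2)\|(a_k)\|$.

The descent lemma, applied to a step $-\mathbf g_1/\ell$ from $\mathbf W_{-1}$, shows that $\|\mathbf g_1\|^2\le2\ell D$. Since $(3+\sqrt2)^2<20$, we obtain

$$F\le40\ell D+20\ell^2S. \tag{8}$$

**One step.** We drop the index $k$. With $\theta=\|\mathbf h\|/(\|\mathbf h\|+r)$, the step is

$$\mathbf s=b_0\Big(\theta\,\mathbf g+(1-\theta)\frac Rr\|\mathbf h\|\mathbf u\Big),\qquad\frac13\le\frac Rr\le1. \tag{9}$$

We have $\langle\mathbf h,\mathbf u\rangle=\|\mathbf h\|/\sqrt2$, by (4) for $k>1$ and trivially for $k=1$. Hence

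$$\big\langle\mathbf g,\|\mathbf h\|\mathbf u\big\rangle\ge\frac{\|\mathbf h\|^2}{\sqrt2}-\|\mathbf h\|\|\mathbf f\|\overset{(a)}{\ge}\frac12\|\mathbf h\|^2-\frac54\|\mathbf f\|^2\overset{(b)}{\ge}\frac14\|\mathbf g\|^2-\frac74\|\mathbf f\|^2,$$

where (a) uses $xy\le x^2/5+5y^2/4$, and (b) uses $\|\mathbf h\|^2\ge\frac12\|\mathbf g\|^2-\|\mathbf f\|^2$. The bracket in (9) is a convex combination, so

$$\langle\mathbf g,\mathbf s\rangle\ge b_0\Big(\frac1{12}\|\mathbf g\|^2-\frac74\|\mathbf f\|^2\Big),\qquad\|\mathbf s\|^2\le2b_0^2\big(\|\mathbf g\|^2+\|\mathbf f\|^2\big). \tag{10}$$

**Summation.** Insert the second bound of (10) into (8) and use $\ell b_0\le1/50$. This gives $F\le40\ell D+0.016(G+F)$, and hence

$$F\le41\ell D+G/60. \tag{11}$$

Summing the descent lemma over the $K$ steps, we get

$$
D\ge\sum_{k=1}^K\langle\mathbf g_k,\mathbf s_k\rangle-\frac\ell2S
\overset{(a)}{\ge}b_0\Big[\Big(\frac1{12}-\frac1{50}\Big)G-1.77F\Big]
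\overset{(b)}{\ge}\frac{b_0G}{30}-73\,\ell b_0D,
$$

where (a) follows from (10) and (b) from (11). Since $73\,\ell b_0<3/2$, we conclude that $G\le75D/b_0$ for every $K$. ∎

By Lemma 1, almost surely every round is accepted and satisfies (3). Lemma 2 then gives the first bound of Theorem 1. The terms of a convergent series tend to zero, so $\nabla L(\mathbf W_t)\to0$. Taking expectations and bounding the minimum by the average gives the last claim. ∎

## Appendix B: Proof of Theorem 2

We show that every best response satisfies (3) on acceptance. For an adversarial tuple $\mathbf z$, let

$$\rho(\mathbf z)=\max\Big\{(\eta-1)\Delta,\ \max_j\|\mathbf z_j\|\Big\}\ge\Delta.$$

Every noise vector, honest or adversarial, has norm at most $\rho(\mathbf z)$. If $\mathbf x$ is the noise of the leading report, then

$$\|\mathbf x+\epsilon\mathbf u\|\le\rho(\mathbf z)+\epsilon,\quad\text{with equality if and only if }\mathbf x=\rho(\mathbf z)\mathbf u. \tag{12}$$

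We define a measurable map $\mathbf z\mapsto\mathbf z'$. Tuples with acceptance probability zero are left unchanged. For the others there are two cases.

**Case 1 ($\max_j\|\mathbf z_j\|>(\eta-1)\Delta$).** Take the reflection that sends the first longest $\mathbf z_j$ to $\rho(\mathbf z)\mathbf u$, or the identity if that vector is already there. Apply it to the whole tuple. By invariance of the honest law, the acceptance probability is unchanged.

**Case 2 ($\max_j\|\mathbf z_j\|\le(\eta-1)\Delta$).** Every pair that involves an honest node passes (2) surely. The acceptance probability is positive, so it equals one. Set every $\mathbf z'_j$ to $(\eta-1)\Delta\mathbf u$. This tuple is also surely accepted.

In both cases, one noise vector now equals $\rho(\mathbf z)\mathbf u$ and none is longer. The leading noise is therefore $\rho(\mathbf z)\mathbf u$, and the error under $\mathbf z'$ has norm $\rho(\mathbf z)+\epsilon$ surely.

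Applying this map to a law $g$ preserves $\mathsf{PA}$. It strictly increases $\mathsf{MSE}$ unless, under $g$, equality holds in (12) almost surely on acceptance. A best response must therefore have error $(\rho(\mathbf z)+\epsilon)\mathbf u$ on acceptance.

Acceptance implies $\rho(\mathbf z)\le(\eta+1)\Delta$, and $\eta\ge2$ implies $\eta-1\ge(\eta+1)/3$. Thus (3) holds, and Lemma 2 gives the first claim. The second follows from

$$\mathbb E\big[\mathbb I^{\rm acc}_t\|\nabla L(\mathbf W_{t-1})\|^2\big]\ge p\,\mathbb E\|\nabla L(\mathbf W_{t-1})\|^2.\qquad∎$$

## Appendix C: Proof of Theorem 3

In epoch $k$, let $I_k$ be the acceptance indicator, $\mathbf g_k$ the true gradient, and $\pi_{i,k}$ the weights. Put $\mathbf e_{i,k}=\overline{\mathbf Y}_{i,k}-\mathbf g_k$, and fix an honest node $h$.

**Part (i).** In an accepted epoch, $\pi_{h,k+1}\ge(\delta/6)\pi_{h,k}e^{C_{h,k}}$. In a rejected epoch, the weight does not change. Since $\pi_{h,1}=1/n$ and all weights are at most one, telescoping gives

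$$\sum_kI_kC_{h,k}\le\ln(6/\delta)\sum_kI_k+\ln n. \tag{13}$$

Comparing the estimate with the average report of node $h$ gives

$$\|\widehat{\mathbf G}_k-\mathbf g_k\|^2\le2\nu C_{h,k}+2\|\mathbf e_{h,k}\|^2. \tag{14}$$

By the descent lemma, an accepted epoch changes the loss by at most $(\|\widehat{\mathbf G}_k-\mathbf g_k\|^2-\|\mathbf g_k\|^2)/(2\ell)$. Summing over epochs and using (13) and (14), we obtain

$$\sum_kI_k\|\mathbf g_k\|^2\le2\ell D+2\nu\big(J\ln(6/\delta)+\ln n\big)+2\sum_k\|\mathbf e_{h,k}\|^2.$$

The honest noise is a martingale difference sequence, so $\mathbb E\|\mathbf e_{h,k}\|^2\le\Delta^2/m$. Taking expectations and dividing by $J=T/m$ proves (i).

**Part (ii).** We use Pinelis's inequality [19, Theorem 3.5]. It states that a sum of $m$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at least $x$ with probability at most $2e^{-x^2/(2mb^2)}$.

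Condition on the start of an epoch and drop the index $k$. With $b=3\Delta$, the inequality gives $\Pr(\|\mathbf e_i\|^2\ge y)\le2e^{-8y/\nu}$. Therefore

$$\mathbb E\,e^{4\|\mathbf e_i\|^2/\nu}\le1+\int_1^\infty2s^{-2}\,ds=3. \tag{15}$$

Let $\bar{\mathbf e}=\sum_i\pi_i\mathbf e_i$. Using $\|\mathbf e_i-\bar{\mathbf e}\|^2\le2\|\mathbf e_i\|^2+2\|\bar{\mathbf e}\|^2$, and then Jensen's inequality twice,

$$Z\le e^{2\|\bar{\mathbf e}\|^2/\nu}\sum_i\pi_ie^{2\|\mathbf e_i\|^2/\nu}\le\Big(\sum_i\pi_ie^{2\|\mathbf e_i\|^2/\nu}\Big)^2\le\sum_i\pi_ie^{4\|\mathbf e_i\|^2/\nu}\triangleq Z'.$$

The weights are fixed at the start of the epoch, so $\mathbb EZ'\le3$. By Markov's inequality, the epoch is accepted with probability at least $1-\delta$. The gradient is also fixed at the start of the epoch. Hence $\mathsf R_T\ge(1-\delta)J^{-1}\sum_k\mathbb E\|\mathbf g_k\|^2$, which proves (ii).

**Part (iii).** We first bound the error of any strategy with $p=\overline{\mathsf{PA}}>0$. All weights are at least $1/(2n)$, so acceptance implies $C_{h,k}\le\ln(6n/\delta)$.

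Inequality (15) holds for node $h$ under every strategy. Hence, in a uniformly random epoch conditioned on acceptance, $e^{4\|\mathbf e_h\|^2/\nu}$ has mean at most $3/p$. Jensen's inequality and (14) give

$$\overline{\mathsf{MSE}}\le\nu\Big(2\ln\frac{6n}\delta+\frac12\ln\frac3p\Big). \tag{16}$$

Next, we exhibit one available strategy. In each epoch, draw a fresh fair sign $\zeta$. Let every adversarial node use the noise $\zeta\sqrt\nu\,\mathbf u/2$ throughout the epoch, where $\mathbf u$ is a fixed unit vector.

These nodes satisfy (15), because $e<3$. Given the past, the event $Z'\le3/\delta$ thus has probability at least $1-\delta$. It implies acceptance and is independent of $\zeta$. The adversarial nodes have total weight at least $|\mathcal Q|/(2n)\ge1/4$, so the average of $\|\bar{\mathbf e}\|^2$ over $\zeta$ is at least $\nu/64$. This strategy therefore achieves

$$\overline{\mathsf{PA}}\ge1-\delta,\qquad\overline{\mathsf{MSE}}\ge(1-\delta)\nu/64.$$

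By (16), any strategy whose utility is at least as high satisfies

$$p^\lambda\Big(2\ln\frac{6n}\delta+\frac12\ln\frac3p\Big)\ge\frac{(1-\delta)^{1+\lambda}}{64}.$$

The left side tends to zero as $p\to0$. Hence $p\ge p_0(\lambda,\delta,n)>0$. ∎

## Appendix D: Proof of Theorem 4

By translation, we may take $\mathbf W_{-1}=\mathbf 0$.

**Part (i).** We use the following form of [7, Theorem 2]. There is a universal $c_0>0$ with this property. For every $T$ and every randomized algorithm that queries exact gradients, there is an $\ell$-smooth $L$ with $L(\mathbf 0)-\inf L\le D$, in a dimension depending on $T$, such that with probability at least $1/2$ each of the first $T+1$ queries has squared gradient norm at least $c_0\ell D/(T+1)$.

Fix an honest noise law, a utility, and a tie-breaking rule that depends only on the history and the current gradient. The best response then depends on $L$ only through the gradients at the broadcast models. A randomized algorithm can thus simulate the DC and all the nodes with one gradient query per round. Applying the cited result to this algorithm proves (i) with constant $c_0/2$.

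**Part (ii).** Let $d=1$, and set

$$L_\theta(w)=\frac\ell2w^2+\theta w,\qquad\gamma^2=\frac{\Delta^2\ln n}{256\,T}.$$

The assumption on $T$ gives $\gamma\le\Delta/16$. It also ensures that $L_{\pm\gamma}$ has initial suboptimality $\gamma^2/(2\ell)\le D$.

Let node $i$ report $\ell W_{t-1}+\frac\Delta2\zeta_{i,t}$, where the $\zeta_{i,t}$ are independent signs. Under $\mathbb P_0$, all signs are fair, so every node behaves honestly for $L_0$. Under $\mathbb P_{\theta,h}$, with $\theta=\pm\gamma$, the signs of node $h$ instead have mean $2\theta/\Delta$. Node $h$ is then honest for $L_\theta$, and we regard the other nodes as adversarial.

Under $\mathbb P_0$, the likelihood ratios $\prod_t(1+2\theta\zeta_{h,t}/\Delta)$ are independent across $h$. Each has mean one and variance

$$(1+4\gamma^2/\Delta^2)^T-1\le n^{1/64}-1\le n/64.$$

Their average has variance at most $1/64$. By the Cauchy–Schwarz inequality, the mixture $\frac1n\sum_h\mathbb P_{\theta,h}$ is within total variation distance $1/16$ of $\mathbb P_0$.

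Define

$$A_\pm=\frac1T\sum_{t=0}^{T-1}\mathbb I^{\rm acc}_t\,\mathbb 1\{\pm W_{t-1}\ge0\}\in[0,1].$$

By assumption, $\mathbb E_0[A_++A_-]\ge1/2$. Suppose that $\mathbb E_0A_+\ge1/4$, the other case being symmetric. Then $\mathbb E_{\gamma,h}A_+\ge3/16$ for some $h$. Since $L_\gamma'(w)\ge\gamma$ for $w\ge0$, this instance has

$$\mathsf R_T\ge\frac{3\gamma^2}{16}=\frac{3\Delta^2\ln n}{4096\,T}.\qquad∎$$
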